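# Convergence of Fixed-Radius SQP via Trajectory Sensitivities on Feasible Sublevel Sets under a Curvature Condition at KKT Points

Claude

*Autonomous unpublished manuscript*

***Abstract*— Sequential quadratic programming with trajectory sensitivities (SQP-TS) keeps one trust-region radius $\Delta$ and accepts every step. Wu, Fisher and Smith stated a local convergence theorem for it, with inequality constraints linear in the inputs. We analyze the unmodified method with nonlinear constraints on entire feasible sublevel sets. Suppose that the Mangasarian–Fromovitz qualification holds on such a set and that, at its KKT points, the reduced Hessian of the Lagrangian is less than twice that of the model. Then, for every sufficiently small $\Delta$ and every starting point in the set, all subproblems are feasible and all limit points are KKT points. The factor two cannot be increased, and the earlier theorem is false without a condition of this kind. If the set has a single KKT point, satisfying linear independence and strong second-order sufficiency, accuracy $\varepsilon$ takes $O(1/\Delta+\log(1/\varepsilon))$ iterations. For exponentially stable linearized dynamics and uniform versions of the assumptions, the admissible radius is independent of the horizon. So are the size of a maximum-norm region of convergence around such a minimizer and the iteration bound within it.**

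## I. Introduction

Trajectory optimization problems with nonlinear dynamics and obstacles are commonly solved by repeated linearization inside a trust region. The SQP-TS algorithm of Wu, Fisher and Smith [1] is a simple method of this type. It simulates the system, linearizes the input-to-state map, and moves to the solution of a convex subproblem of fixed radius $\Delta$. It has no merit function, line search or ratio test. The main result of [1], Theorem 4, asserts convergence from a ball around a regular minimizer for all small $\Delta$, when the inequality constraints are linear in the inputs. Nonlinear constraints are left open there.

Without the trust region, SQP-TS is a constrained Gauss–Newton method. Messerer, Baumgärtner and Diehl [2], [3] determine the exact local rate of such methods under linear independence of the active gradients (LICQ) and strict complementarity. Nurkanović [4], following Bonnans [5], removes strict complementarity when the Hessian error is small. These results describe SQP-TS only where the trust region is inactive, in a neighborhood that shrinks with $\Delta$. Nonlocal guarantees for related methods use a ratio test [6], radii tending to zero [7], majorizing models [8], or damped steps [9]. Horizon-independent results include exponential decay of sensitivity [10] and stagewise local rates for equality-constrained SQP [11].

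In this paper, we show that a small fixed radius suffices for convergence from distant feasible points, with curvature restricted only at Karush–Kuhn–Tucker (KKT) points. The closest precedent we know is unconstrained gradient clipping, which tolerates curvature that grows with the gradient [12], [13]. Our Assumption 3 and the bound (14) are constrained analogues of that idea. As in [9], a merit function appears only in the analysis. The main difficulty is that the iterates violate the nonlinear constraints, and a penalty on this violation would lose the sharp curvature threshold. We use the ordinary Lagrangian at the subproblem multipliers instead.

The paper makes the following contributions.

(i) We prove subsequential convergence to KKT points from a whole feasible sublevel set, for all small $\Delta$, under the Mangasarian–Fromovitz qualification (MFCQ) and the curvature condition (3). LICQ, strict complementarity and second-order sufficiency are not needed (Theorem 7(a)).

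(ii) For exponentially stable linearized dynamics and uniform assumptions, the admissible radius and a bound on the stage-averaged KKT residual do not depend on the horizon (Theorem 4).

(iii) Under the same stability and uniform forms of LICQ, strong second-order sufficiency and (3), we obtain the bound $O(1/\Delta+\log(1/\varepsilon))$ for every $\Delta>0$. It holds on a maximum-norm ball independent of $\Delta$ and of the horizon, provided the first subproblem is feasible (Theorem 6).

(iv) We show that the hypotheses of [1, Theorem 4], with a feasible first subproblem, give accuracy $O(\Delta)$ and in general no better (Theorem 7(b) and Section IV).

## II. Preliminaries

Write $q=(q^1,\dots,q^T)$ with $q^k=(x^k,u^k)$, and let the initial state $x^0$ be fixed. We consider

$$
\begin{aligned}
\min_q\quad & J(q)=\tfrac12(q-q_r)^\top P(q-q_r)\\
\text{s.t.}\quad & x^k=g_k(x^{k-1},u^k),\quad h_k(q)\le 0,\qquad k=1,\dots,T,
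\end{aligned}\tag{1}
$$

where $P$ is symmetric positive definite and all $g_k,h_k$ are $C^2$.

### A. Optimality Conditions

Let $c(q)$ have blocks $c^k=(x^k-g_k,\,h_k)$, with equality rows $\mathcal E$ and inequality rows $\mathcal I$. Let $A(q)$ be its Jacobian. We call $q$ a *trajectory* if $F(q):=c_{\mathcal E}(q)=0$. Multipliers always satisfy $\lambda_{\mathcal I}\ge0$. Set

$$\mathcal L(q,\lambda)=J(q)+\lambda^\top c(q),\qquad E(q,\lambda)=\sum_i\lambda_i\nabla^2c_i(q).$$

With $\mathcal I_k$ the rows of $h_k$, the residual at stage $k$ is

$$R^k(q,\lambda)=|\nabla_{q^k}\mathcal L(q,\lambda)|+\sum_{i\in\mathcal I_k}\big(|\lambda_ic_i(q)|+c_i(q)_+\big).\tag{2}$$

A trajectory and a multiplier form a KKT pair when all $R^k$ vanish. MFCQ holds at a feasible $q$ if some $v$ satisfies $A_{\mathcal E}(q)v=0$ and $c_{\mathcal I}(q)+A_{\mathcal I}(q)v<0$.

At a KKT pair, let $\mathcal T=\{v:A_{\mathcal E}v=0,\ \lambda_iA_iv=0\text{ for } i\in\mathcal I\}$. The strong second-order sufficient condition (SSOSC) says that $P+E$ is positive definite on $\mathcal T$. Under strict complementarity it is the usual second-order sufficient condition. The *curvature condition* is

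$$v^\top\big(P+E(q,\lambda)\big)v<2\,v^\top Pv\qquad\text{for all }v\in\mathcal T\setminus\{0\}.\tag{3}$$

It is the upper half of the local stability criterion in [2].

### B. Trajectory Sensitivity

The dynamics define the input-to-state map $x=G(u)$, whose derivative is $dG/du=-F_x^{-1}F_u$. The matrix $F_x^{-1}$ is block lower triangular, and its blocks are the state transition matrices $\Phi_{kl}=\partial x^k/\partial x^l$, $k\ge l$. At a trajectory, $d=(dx,du)$ satisfies $A_{\mathcal E}d=0$ exactly when $dx=(dG/du)\,du$.

### C. Others

We write $|\cdot|$ for the Euclidean or spectral norm, $\|v\|=\max_k|v^k|$, and $|v|_1=\sum_k|v^k|$. To localize estimates in time, we use exponential weights in the manner of Combes and Thomas [14]. For a center $j$ and $\alpha\in[0,1]$, put $w_k=\exp(-\alpha|k-j|)$ and

$$\langle v,z\rangle_w=\sum_kw_k\,v^k\!\cdot z^k,\qquad |v|_w^2=\langle v,v\rangle_w,\qquad |v|_{1,w}=\sum_kw_k|v^k|.$$

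For $\alpha>0$,

$$|v^j|\le|v|_w\le|v|_{1,\sqrt w},\qquad |v^j|\le|v|_{1,w},\qquad \sum_kw_k\le3/\alpha.\tag{4}$$

The letter $C$ denotes constants that depend only on the bound $M$ of Assumption 1 below. Smallness thresholds depend only on $M$ and the modulus $\omega$ of that assumption. The symbol $O_\theta$ denotes a matrix of block bandwidth at most $C$ whose blocks have norm at most $C\theta$. It has operator norm at most $C\theta$ in all the norms above.

Within the band, $|w_k/w_l-1|\le C\alpha$. Hence every $B=O_1$ satisfies

$$\langle Bv,z\rangle_w=\langle v,(B^\top+O_\alpha)z\rangle_w,\qquad \langle v,Bv\rangle_w=\tilde v^\top(B+O_\alpha)\tilde v,\tag{5}$$

where $\tilde v^k=w_k^{1/2}v^k$ and $B$ is square in the second identity.

## III. Method

Fix a norm $|\cdot|_\circ$ on the input space of a stage. At a trajectory $q$, the subproblem is

$$
\begin{aligned}
\min_{d=(dx,du)}\quad&J(q+d)\\
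\text{s.t.}\quad&A_{\mathcal E}(q)d=0,\quad c_{\mathcal I}(q)+A_{\mathcal I}(q)d\le0,\quad \max_k|du^k|_\circ\le\Delta.
\end{aligned}\tag{6}
$$

By the chain rule this is subproblem (9) of [1]. It includes the infinity-norm trust region used there, and Section V-D covers arbitrary norms. When (6) is feasible, its solution is unique.

**Algorithm 1** SQP-TS [1]

1. Choose $u_0$ and $\Delta>0$, and set $s=0$.
2. Simulate the system to obtain $q_s=(G(u_s),u_s)$.
3. Solve (6) at $q_s$ for $d_s=(dx_s,du_s)$.
4. Set $u_{s+1}=u_s+du_s$, increase $s$ by one, and return to step 2.

Let $\sigma=-c(q)-A(q)d$ be the slack of the solution, so $\sigma_{\mathcal E}=0$ and $\sigma_{\mathcal I}\ge0$. When a polyhedron meets the interior of a convex set, the normal cone of their intersection is the sum of their normal cones [15, Theorem 23.8]. Thus, if (6) has a feasible point strictly inside the trust region, there are $\lambda,\nu$ with

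$$\nabla\mathcal L(q,\lambda)+Pd+\nu=0,\qquad\lambda_i\sigma_i=0\ \text{ for all }i.\tag{7}$$

Here $\nu$ has no state component, and $\nu^k$ is normal to the trust-region ball at $du^k$. If $|\cdot|_\circ\le M|\cdot|$, then

$$\nu^k\!\cdot d^k\ge\Delta|\nu^k|/M.\tag{8}$$

Define the errors of step $s$ by

$$\xi_s=q_{s+1}-q_s-d_s,\qquad b_s=c(q_{s+1})-c(q_s)-A(q_s)d_s.$$

The vector $\xi_s$ has no input component, and

$$c(q_s)=-\sigma_{s-1}+b_{s-1},\qquad t_s:=A(q_s)d_s=\sigma_{s-1}-\sigma_s-b_{s-1}.\tag{9}$$

For feasible $q_0$ we set $\sigma_{-1}=-c(q_0)$, $d_{-1}=0$ and $b_{-1}=0$, so that (9) also holds for $s=0$.

## IV. Examples

Both examples have $T=1$, scalar variables, and no inequality constraints.

### A. The Curvature Threshold

Let $x=u^2$ and $J=\frac12(x+a)^2+\frac12u^2$ with $a>0$. The only KKT point is $u^*=0$, and it satisfies LICQ and SSOSC. On $\mathcal T$ we have $P=1$ and $E=2a$, so (3) means $a<1/2$. The step is the truncation to $[-\Delta,\Delta]$ of

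$$-u\,\frac{1+2a+2u^2}{1+4u^2}.$$

This has magnitude at least $2|u|$ whenever $6u^2\le2a-1$. For $a>1/2$ and every $\Delta$ with $\Delta^2\le(4a-2)/3$, the points $\pm\Delta/2$ therefore form a cycle.

These cycles come arbitrarily close to $u^*$, so [1, Theorem 4] is false as stated. The contraction estimate behind it treats the multiplier terms in [1, Eq. (19)] as negligible, although they are of first order. The instability of $u^*$ agrees with [2]. The example also shows that the factor two in (3) cannot be increased.

### B. The Role of the Radius

Let $x=2u/\sqrt{1+3u^2}$ and $J=\frac12x^2+\frac1{16}u^2$. The only KKT point is $0$, where $E=0$, so (3) holds. The untruncated step at $u=\pm1$ is $\mp2$, so the method cycles for $\Delta\ge2$. A nonlocal theorem must therefore restrict $\Delta$.

## V. Convergence Analysis

We first work with quantitative assumptions, so that no constant depends on $T$. Section V-D derives them from the conditions of Section II-A when the horizon is fixed.

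Let $M\ge2$, and let $\omega$ be nondecreasing with $\omega(t)\to0$ as $t\to0$.

**Assumption 1** (on a set of trajectories). The stage dimensions are at most $M$, $I/M\preceq P\preceq MI$, and $|\cdot|/M\le|\cdot|_\circ\le M|\cdot|$. For $|k-l|>M$, the block $P_{kl}$ vanishes and $h_k$ does not depend on $q^l$. At each $q$ in the set,

$$\|\nabla J(q)\|\le M,\qquad|\Phi_{kl}(q)|\le M\exp(-(k-l)/M).$$

On the ball $\|y-q\|\le1/M$, the first and second derivatives of each $c_i$ are bounded by $M$, and $|\nabla^2c_i(y)-\nabla^2c_i(y')|\le\omega(\|y-y'\|)$.

### A. Simulation Error

**Lemma 1.** *Let Assumption 1 hold at $q$, and let $A_{\mathcal E}(q)d=0$. Then $\|d\|\le C\|du\|$. Let $q^+$ be the trajectory with input $u+du$, and put $\xi=q^+-q-d$ and $b=c(q^+)-c(q)-A(q)d$. If $\|d\|$ and $\alpha$ are small, then*

$$\|\xi\|+\|b\|\le C\|d\|^2,\qquad|\xi|_w+|b|_w\le C\|d\|\,|d|_w,\qquad|\xi|_1+|b|_1\le C|d|^2.\tag{10}$$

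*Proof.* For $\alpha\le1/(2M)$, the decay of $\Phi_{kl}$ and Young's convolution inequality bound $F_x(q)^{-1}$ and its transpose by $C$ in all the norms of Section II-C. This gives the first claim.

Block $k$ of $c(q+d)-c(q)-A(q)d$ has norm at most $C\sum_{|l-k|\le M}|d^l|^2$. This remainder therefore obeys the three bounds in (10), and so does its equality part $F(q+d)$.

Consider the map $\zeta\mapsto\zeta-F_x(q)^{-1}F(q+d+\zeta)$ on state vectors with $\|\zeta\|\le1/C$. Its derivative has norm at most $1/2$ in each norm, and it maps this ball into itself when $\|d\|$ is small. Its fixed point is $\xi$, since inputs determine states. In each norm, $\xi$ is thus at most twice $F_x(q)^{-1}F(q+d)$. Finally, $b$ is the remainder above plus $O_1\xi$. □

### B. Convergence on Sublevel Sets

Fix a level $\ell$. Let $\Omega$ be the compact set

$$\Omega_M=\{q:\ F(q)=0,\ \ c_{\mathcal I}(q)\le1/M,\ \ J(q)\le\ell+T/M\}$$

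or one of its connected components. The next assumption is a uniform form of MFCQ.

**Assumption 2.** For each $q\in\Omega$ there is $v$ with $\|v\|\le1$, $A_{\mathcal E}(q)v=0$ and $c_{\mathcal I}(q)+A_{\mathcal I}(q)v\le-1/M$.

**Lemma 2.** *Let Assumptions 1 and 2 hold on $\Omega$, and let $\Delta$ be small. Suppose that $q_0$ is feasible and $q_0,\dots,q_s\in\Omega$. Then (6) is feasible at $q_s$ and has multipliers with $\|\lambda_s\|+\|\nu_s\|\le C$. With $V_s=\mathcal L(q_s,\lambda_s)$,*

$$|V_s-J(q_s)|\le CT\Delta,\qquad R^k(q_s,\lambda_s)\le|\nu_s^k|+C\sum_{|l-k|\le M}|d_s^l|.\tag{11}$$

*If $V_s\le\ell+T/(2M)$, then $q_{s+1}\in\Omega$.*

*Proof.* We omit the index $s$. By (9) and (10), $c_{\mathcal I}(q)\le C\Delta^2$. Take $v$ from Assumption 2 and put $\hat v=\Delta v/(2M)$. This point lies strictly inside the trust region, and

$$c_{\mathcal I}+A_{\mathcal I}\hat v\le C\Delta^2-\Delta/(2M^2)\le-\Delta/(4M^2).$$

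Hence $d,\lambda,\nu$ exist, and $\|d\|\le C\Delta$.

Let $z=\hat v-d$. Then $A_{\mathcal E}z=0$ and $\nu^k\cdot z^k\le0$. Complementarity gives $\lambda_iA_iz\le-\lambda_i\Delta/(4M^2)$ for $i\in\mathcal I$. Taking the weighted product of (7) with $z$, and using (4) and (5), we get

$$\frac{\Delta}{4M^2}|\lambda_{\mathcal I}|_{1,w}\le\frac{C\Delta}{\alpha}+C\alpha\Delta|\lambda|_{1,w}.$$

Solving the state rows of (7) for $\lambda_{\mathcal E}$ gives $|\lambda|_{1,w}\le C/\alpha+C|\lambda_{\mathcal I}|_{1,w}$. For a fixed small $\alpha$, these inequalities imply $|\lambda|_{1,w}\le C$. The center is arbitrary, so $\|\lambda\|\le C$, and then $\|\nu\|\le C$ by (7).

The estimates (11) follow from (7), $\lambda_ic_i=-\lambda_iA_id$ and $c_i\le-A_id$.

The trajectories with inputs $u+t\,du$, $0\le t\le1$, stay within $C\Delta$ of $q$. Along them, $c_{\mathcal I}\le C\Delta$ and $J\le V_s+CT\Delta$. If $V_s\le\ell+T/(2M)$, they form a path in $\Omega_M$ from $q_s$ to $q_{s+1}$. □

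The next estimate does not require consecutive multipliers to be close. This is why LICQ can be dropped.

**Lemma 3.** *In the setting of Lemma 2, suppose also that $q_{s+1}\in\Omega$. With $\theta=\Delta+\omega(C\Delta)$,*

$$
\begin{aligned}
V_{s+1}-V_s\le{}&-\tfrac12d_s^\top\big(P-E(q_s,\lambda_{s+1})\big)d_s-\nu_s^\top d_s-\lambda_{s+1}^\top\sigma_s\\
&+C\theta\big(|d_s|^2+|d_{s+1}|^2\big).
\end{aligned}\tag{12}
$$

*Proof.* Let $y=q_s+d_s$. By (7), $\nabla J(y)^\top d_s=\lambda_s^\top c(q_s)-\nu_s^\top d_s$. Since $J$ is quadratic,

$$J(y)=V_s-\nu_s^\top d_s-\tfrac12d_s^\top Pd_s.$$

Taylor expansion of the constraints gives

$$\lambda_{s+1}^\top c(y)\le-\lambda_{s+1}^\top\sigma_s+\tfrac12d_s^\top E(q_s,\lambda_{s+1})d_s+C\theta|d_s|^2.$$

Finally, expand $\mathcal L(\cdot,\lambda_{s+1})$ at $q_{s+1}=y+\xi_s$. By (7) and $\nu_{s+1}^\top\xi_s=0$,

$$V_{s+1}-\mathcal L(y,\lambda_{s+1})\le-d_{s+1}^\top P\xi_s+C|\xi_s|^2.$$

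Add the three relations and use $|\xi_s|\le C\Delta|d_s|$. □

The uniform form of (3) is as follows. Its last term allows additional curvature when the KKT conditions are violated.

**Assumption 3.** For all $q\in\Omega$, all multipliers $\lambda$, and all $v$ with $A_{\mathcal E}(q)v=0$,

$$
v^\top E(q,\lambda)v\le\Big(1-\frac1M\Big)v^\top Pv+M\sum_{i\in\mathcal I}\lambda_i(A_i(q)v)^2+M\|v\|^2\sum_k\Big(R^k(q,\lambda)-\frac1M\Big)_+.\tag{13}
$$

**Theorem 4.** *Let Assumptions 1–3 hold on $\Omega$. There is $\bar\Delta>0$, depending only on $M$ and $\omega$, such that the following holds for every $\Delta\in(0,\bar\Delta]$ and every feasible $q_0\in\Omega$ with $J(q_0)\le\ell$. All subproblems are feasible, the iterates remain in $\Omega$, and every limit point is a KKT point. If some limit point is an isolated KKT point, the sequence converges to it. Moreover, for all $N\ge1$,*

$$\min_{s<N}\ \frac1T\sum_{k=1}^TR^k(q_s,\lambda_s)\le C\Big(\frac1{N\Delta}+\frac1{\sqrt N}\Big).\tag{14}$$

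*Proof.* Define $Z_{-1}=0$ and

$$Z_s=|d_s|^2+\Delta|\nu_s|_1+\lambda_s^\top\sigma_{s-1}.$$

Suppose that $q_0,\dots,q_N\in\Omega$. By (9), $\lambda_s^\top\sigma_{s-1}=\lambda_s^\top(t_s+b_{s-1})$, so $0\le Z_s\le CT\Delta$ for $s\le N$. For $s<N$, apply (13) to $(q_s,\lambda_{s+1},d_s)$. We bound its last two terms.

By (11) and $\|q_{s+1}-q_s\|\le C\Delta$, we have $R^k(q_s,\lambda_{s+1})\le|\nu_{s+1}^k|+C\Delta$. Once $C\Delta\le1/M$, the last term is at most $C\Delta^2|\nu_{s+1}|_1\le C\Delta Z_{s+1}$.

For the middle term, note that $t_s$ vanishes on $\mathcal E$ and $\|t_s\|\le C\Delta$. By (9),

$$|t_{s,i}|\le t_{s,i}+2\sigma_{s,i}+2|b_{s-1,i}|.$$

With (10), the middle term is therefore at most $C\Delta(\lambda_{s+1}^\top t_s+2Z_{s+1}+CZ_{s-1})$. Write

$$\lambda_{s+1}^\top t_s=\lambda_s^\top t_s+\big[\nabla\mathcal L(q_s,\lambda_{s+1})-\nabla\mathcal L(q_s,\lambda_s)\big]^\top d_s.$$

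The first summand is at most $Z_s+CZ_{s-1}$. By (7) at steps $s$ and $s+1$, the bracket equals $\nu_s-\nu_{s+1}$ plus a vector of Euclidean norm at most $C(|d_s|+|d_{s+1}|)$. The second summand is thus at most $C(Z_s+Z_{s+1})$.

Insert these bounds and (8) into (12). With $\delta=1/(2M^2)$,

$$V_{s+1}-V_s\le-\delta\big(|d_s|^2+\Delta|\nu_s|_1\big)-\lambda_{s+1}^\top\sigma_s+C\theta(Z_{s-1}+Z_s+Z_{s+1}).$$

Sum over $s<N$, use $V_0=J(q_0)-\lambda_0^\top\sigma_{-1}$, and take $3C\theta\le\delta/2$. This gives

$$V_N+\frac\delta2\sum_{s<N}Z_s\le J(q_0)+CT\Delta.\tag{15}$$

For small $\Delta$ the right side is at most $\ell+T/(2M)$, so $q_{N+1}\in\Omega$ by Lemma 2. By induction, all iterates exist and lie in $\Omega$.

Assumption 1 gives $J(q_0)\le CT$, and (11) gives $V_N\ge-CT\Delta$. Hence $\sum_sZ_s\le CT$. By (11) and the Cauchy–Schwarz inequality,

$$\frac1T\sum_kR^k(q_s,\lambda_s)\le\frac{Z_s}{T\Delta}+C\sqrt{Z_s/T}.$$

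This proves (14) and shows that the residuals tend to zero. The multipliers are bounded, so every limit point is a KKT point. The iterates are bounded and $q_{s+1}-q_s\to0$, so the set of limit points is connected. This proves the claim about isolated KKT points. □

### C. Iteration Count near a Minimizer

We now control every stage, rather than the average. Let $(q^*,\lambda^*)$ be a KKT pair, and write $A_*=A(q^*)$, $E_*=E(q^*,\lambda^*)$, $W=P+E_*$ and $\sigma^*=-c(q^*)$. Let $\mathcal A=\{i:\sigma_i^*\le1/M\}$, which contains $\mathcal E$. Let $\Lambda$ be diagonal, with entries $1$ on $\mathcal E$ and $\lambda_i^*$ on $\mathcal I$. Uniform forms of SSOSC and (3) are, respectively,

$$P+E_*+MA_*^\top\Lambda A_*\succeq I/M,\tag{16}$$

$$P-E_*+MA_*^\top\Lambda A_*\succeq I/M.\tag{17}$$

**Assumption 4.** Assumption 1 holds on the trajectories with $\|q-q^*\|\le1/M$. Further, $\|\lambda^*\|\le M$, (16) holds, and $|A_*^\top\eta|\ge|\eta|/M$ for all $\eta$ supported in $\mathcal A$.

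In this subsection, $e=q-q^*$, $\|e\|\le\rho$, and $\theta=\alpha+\rho+\omega(\rho)$ is small. By (5), conditions (16) and (17) imply, with the respective signs,

$$\langle v,(P\pm E_*)v\rangle_w+M\langle\tilde Av,\Lambda\tilde Av\rangle_w\ge|v|_w^2/(2M)\quad\text{for any }\tilde A=A_*+O_\theta.\tag{18}$$

With $\eta=\lambda-\lambda^*$, subtracting the KKT conditions at $q^*$ from (7) gives

$$(W+O_\theta)e+Pd+A(q)^\top\eta+\nu=0.\tag{19}$$

The definition of the slack gives

$$\sigma-\sigma^*=-A_*(e+d)+O_\theta e+O_\theta d.\tag{20}$$

**Lemma 5.** *Let Assumption 4 hold, let $q$ be a trajectory with $\|e\|$ small, and let $\Delta>0$ be arbitrary.*

*(i) For every $z$ there is $v$ with $A_{\mathcal A}(q)v=z_{\mathcal A}$ and $\|v\|\le C\|z\|$.*

*(ii) If (6) is feasible, its solution satisfies $\|d\|\le C\min\{\|e\|,\Delta\}$.*

*(iii) If this solution has multipliers as in (7), then for all small $\alpha$, every center and every block vector $v$,*

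$$\sum_kw_k\big(|e^k|+|\eta^k|\big)|v^k|\le C\big(|d|_w|v|_w+\|v\|\,|\nu|_{1,w}\big).\tag{21}$$

*Proof.* Until the last paragraph, take $\alpha=\beta$, a small constant depending only on $M$. By (4), weighted estimates valid for all centers then imply maximum-norm estimates. By (5) and Assumption 4,

$$|\mu|_w\le C|A(q)^\top\mu|_w\quad\text{for }\mu\text{ supported in }\mathcal A.\tag{22}$$

(i) By (22), $A_{\mathcal A}(q)$ has full row rank. So there is a solution $v=A(q)^\top\mu$ with $\mu$ supported in $\mathcal A$. It satisfies

$$|v|_w^2=\langle\mu,z+O_\alpha v\rangle_w\le C|v|_w|z|_w+C\alpha|v|_w^2,$$

which proves (i).

For the other parts, suppose that (7) holds with $\lambda$ supported in $\mathcal A$, $\sigma_{\mathcal E}=0$ and $\sigma_{\mathcal A}\ge0$. Put $y=e+d$ and $X=|e|_w+|d|_w+|\nu|_w$. By (19) and (22), $|\eta|_w\le CX$. Complementarity gives

$$\eta_i(\sigma_i^*-\sigma_i)=\lambda_i\sigma_i^*+\lambda_i^*\sigma_i\ge\lambda_i^*\sigma_i\ge0.$$

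The weighted product of (19) with $y$, together with (5) and (20), now yields

$$\langle y,Py+E_*e\rangle_w+\langle\lambda^*,\sigma\rangle_w\le|\nu|_w|y|_w+C\theta X^2.\tag{23}$$

(ii) Remove from (6) the trust region and the rows outside $\mathcal A$. The resulting quadratic program is feasible by (i). Its solution $\hat d$ satisfies (23) with $\nu=0$. Since $P\succeq I/M$, we get $|e+\hat d|_w\le C|e|_w$, and so $\|\hat d\|\le C\|e\|$.

For small $\|e\|$, the step $\hat d$ also satisfies the removed rows. Thus either $d=\hat d$, or $\hat d$ violates the trust region and $\Delta\le C\|e\|$. As $\|d\|\le C\Delta$ by Lemma 1, (ii) follows in both cases.

(iii) By (ii), the rows outside $\mathcal A$ are inactive, so (23) applies. On rows with $\Lambda_{ii}>0$ we have $\sigma_i^*=0$ and $0\le\sigma_i\le C\rho$. Hence (20) gives

$$M\langle A_*y,\Lambda A_*y\rangle_w\le\langle\lambda^*,\sigma\rangle_w+C\theta X^2.$$

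Since $Py+E_*e=Wy-E_*d$, (18) and (23) imply

$$|y|_w^2\le C|y|_w(|d|_w+|\nu|_w)+C\theta X^2.$$

It follows that $|e|_w+|\eta|_w\le C(|d|_w+|\nu|_w)$. Centering the weight at $k$ and using (4), we obtain

$$|e^k|+|\eta^k|\le C\sum_l\exp(-\beta|k-l|/2)\,\big(|d^l|+|\nu^l|\big).$$

Now take any $\alpha\le\beta/4$, multiply by $w_k|v^k|$, and sum over $k$. Young's inequality bounds the terms in $d$ by $C|d|_w|v|_w$. For the terms in $\nu$, use $\sum_kw_k\exp(-\beta|k-l|/2)\le Cw_l$. □

**Theorem 6.** *Under Assumption 4 there are $r,\bar\Delta,C>0$, depending only on $M$ and $\omega$, with the following property. Suppose that $\|u_0-u^*\|\le r$ and the first subproblem is feasible.*

*(a) If $\Delta\le\bar\Delta$, all subproblems are feasible and $\|q_s-q^*\|\le C\Delta$ for all $s\ge C/\Delta$.*

*(b) If (17) holds, then for every $\Delta>0$ all subproblems are feasible and, for $0<\varepsilon\le1/2$,*

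$$\|q_s-q^*\|\le\varepsilon\qquad\text{for all }s\ge C\big(1/\Delta+\log(1/\varepsilon)\big).$$

*Proof.* We construct one Lyapunov function for each center and follow the largest. The constants do not depend on $\alpha$ or $\rho$ until these are fixed in Step 4.

*Step 1: Feasibility.* Suppose that $\|e_s\|\le\rho$ and subproblem $s$ is feasible. By Lemmas 1 and 5(ii), there is $C_1\ge1$ with $\|e_{s+1}\|\le C_1\|e_s\|$, and

$$\|\xi_s\|+\|b_s\|\le C\rho\min\{\rho,\Delta\},\qquad|\xi_s|_w+|b_s|_w\le C\rho|d_s|_w.\tag{24}$$

Use Lemma 5(i) to solve $A_{\mathcal A}(q_{s+1})v=-(b_s)_{\mathcal A}$. By (9), $c(q_{s+1})+A(q_{s+1})v$ equals $-\sigma_s$ on $\mathcal A$. For small $\rho$ it is negative on the other rows, and $v$ is strictly inside the trust region. Thus subproblem $s+1$ is feasible and has multipliers.

For $s\ge1$, put $\gamma=1/(16M)$ and

$$U_s=\tfrac12\langle e_s,We_s\rangle_w+\langle\lambda^*,\sigma_{s-1}\rangle_w+\gamma|d_{s-1}|_w^2,\qquad Y_s=|d_s|_w^2+\Delta|\nu_s|_{1,w}.$$

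In Steps 2 and 3, subproblem $s-1$ is feasible, $\|e_{s-1}\|,\|e_s\|\le\rho$, and we omit the index $s$.

*Step 2: Decrease.* By (21) and (24), the weighted products of $e$ with $O_\theta d$ and with $O_1\xi$ are at most $C\theta Y$ in absolute value. Expanding $e_{s+1}=e+d+\xi$ with (5), and then using (19), we get

$$
\begin{aligned}
\tfrac12\langle e_{s+1},We_{s+1}\rangle_w-\tfrac12\langle e,We\rangle_w
&\le\langle d,We\rangle_w+\tfrac12\langle d,Wd\rangle_w+C\theta Y\\
&\le-\tfrac12\langle d,(P-E_*)d\rangle_w-\langle\eta,t\rangle_w-\langle\nu,d\rangle_w+C\theta Y.
\end{aligned}
$$

In the last line, (21) also bounds the term $\langle\eta,O_\alpha d\rangle_w$ produced by (5). By (9) and complementarity,

$$\langle\eta,t\rangle_w=\langle\lambda,\sigma_{s-1}\rangle_w+\langle\lambda^*,\sigma-\sigma_{s-1}\rangle_w-\langle\eta,b_{s-1}\rangle_w.$$

By (21) and (24),

$$\sum_kw_k|\eta^k||b_{s-1}^k|\le C\rho\big(Y+|d_{s-1}|_w^2\big).\tag{25}$$

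Next, $t$ vanishes on $\mathcal E$. If $i\in\mathcal I$ and $\lambda_i>0$, then $t_i=\sigma_{s-1,i}-b_{s-1,i}$, and so $\sigma_{s-1,i}\le C\rho$. For all $i\in\mathcal I$ it follows that

$$\lambda_i^*t_i^2\le|\eta_i|t_i^2+\lambda_it_i^2\le|\eta_i|t_i^2+C\rho\lambda_i\sigma_{s-1,i}+2(M+|\eta_i|)b_{s-1,i}^2.$$

We have $\|t\|\le C\min\{\rho,\Delta\}$. Summing with (21), (24) and (25) gives

$$\langle t,\Lambda t\rangle_w\le C\rho\big(\langle\lambda,\sigma_{s-1}\rangle_w+Y+|d_{s-1}|_w^2\big).$$

If (17) holds, (18) with $\tilde A=A(q)$ gives

$$-\tfrac12\langle d,(P-E_*)d\rangle_w\le(K-4\gamma)|d|_w^2+\tfrac M2\langle t,\Lambda t\rangle_w$$

with $K=0$. Without (17), the same inequality holds with $K=C$, because $P-E_*=O_1$. Combining these estimates with (8),

$$
\begin{aligned}
U_{s+1}-U_s\le{}&-(3\gamma-C\theta)Y-(\gamma-C\theta)|d_{s-1}|_w^2\\
&-(1-C\rho)\langle\lambda,\sigma_{s-1}\rangle_w+K|d|_w^2.
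\end{aligned}
$$

For small $\theta$ we conclude that

$$U_{s+1}\le U_s-2\gamma Y_s+K|d_s|_w^2.\tag{26}$$

*Step 3: Comparison.* We claim that

$$U_s\ge\gamma|e_s|_w^2,\qquad U_{s+1}\le C\big(1+\|e_s\|/\Delta\big)Y_s.\tag{27}$$

Write $c(q)-c(q^*)=\tilde Ae$ with $\tilde A=A_*+O_\theta$. This vector vanishes on $\mathcal E$. On inequality rows with $\lambda_i^*>0$ it equals $b_{s-1,i}-\sigma_{s-1,i}$, where $\sigma_{s-1,i}\le C\rho$. Hence

$$\langle\tilde Ae,\Lambda\tilde Ae\rangle_w\le C\rho\big(\langle\lambda^*,\sigma_{s-1}\rangle_w+|d_{s-1}|_w^2\big),$$

and (18) with the plus sign proves the first claim.

For the second, (21) with $v=e$ gives

$$|e|_w^2\le C\big(|d|_w^2+\|e\|\,|\nu|_{1,w}\big).$$

If $\lambda_i^*\sigma_i>0$, then $\lambda_i=\sigma_i^*=0$, so $\lambda_i^*\sigma_i=|\eta_i|\,|\sigma_i-\sigma_i^*|$. By (20), (21) with $v=\sigma-\sigma^*$, and Lemma 5(ii), the quantity $\langle\lambda^*,\sigma\rangle_w$ obeys the same bound as $|e|_w^2$. Since $|e_{s+1}|_w\le|e|_w+C|d|_w$, the second claim follows.

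*Step 4: Iteration.* Fix $\alpha,\rho>0$ small enough for the preceding steps. Let $N_s$ be the maximum of $\sqrt{U_s}$ over all centers, so that $\|e_s\|\le N_s/\sqrt\gamma$.

We have $|d_s|_w^2\le C\Delta^2$. As long as the iterates remain within distance $\rho$ of $q^*$, (26) and (27) therefore give

$$(1+\tau_s)N_{s+1}^2\le N_s^2+CK\Delta^2,\qquad\tau_s=\frac{\delta\Delta}{\Delta+N_s},$$

for a constant $\delta\in(0,1]$. Note that $(1+\tau)^{-1/2}\le1-\tau/4$ on $[0,1]$. When $K=0$, we obtain

$$N_{s+1}\le N_s-\tfrac\delta8\min\{N_s,\Delta\}.\tag{28}$$

For general $K$ and $N_s\ge\Delta$, we obtain $N_{s+1}\le N_s-\delta\Delta/8+CK\Delta^2/N_s$. We always have $N_{s+1}^2\le N_s^2+CK\Delta^2$. Use the first bound when $N_s/\Delta$ exceeds a large constant, and the second otherwise. For some constant $C_2$,

$$N_{s+1}\le\max\{N_s-\delta\Delta/16,\ C_2\Delta\}.\tag{29}$$

Lemma 1 at $q^*$ gives $\|e_0\|\le Cr$. Since $\langle\lambda^*,\sigma_0\rangle_w=\langle\lambda^*,\sigma_0-\sigma^*\rangle_w$, we also have $N_1^2\le Cr$. Choose $r$ and $\bar\Delta$ so that

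$$\|e_0\|\le\rho/C_1,\qquad\max\{N_1,\,C_2\bar\Delta\}\le\sqrt\gamma\,\rho/C_1.$$

If $\|e_0\|,\dots,\|e_s\|\le\rho/C_1$, then Step 1 gives $\|e_{s+1}\|\le\rho$ and feasibility of the next subproblem. The bound on $N_1$, with (29) in case (a) or (28) in case (b), then improves this to $\|e_{s+1}\|\le\rho/C_1$. By induction, the recursions hold for all $s\ge1$.

By (29), $N_s\le C_2\Delta$ for all $s\ge C/\Delta$, which proves (a). By (28), $N_s$ drops to $\Delta$ or below within $1+C/\Delta$ steps and then decreases geometrically, which proves (b). □

### D. Problems with a Fixed Horizon

We return to the setting of [1], now with nonlinear inequality constraints. No stability or bandedness is assumed, and the trust region may use any norm on the whole input sequence. Constants may depend on the problem.

**Theorem 7.** *Let $\mathcal K$ be the set of feasible points of (1) with $J\le\ell$, or one of its connected components. Suppose that MFCQ holds at every point of $\mathcal K$.*

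*(a) Suppose that (3) holds at every KKT pair $(q,\lambda)$ with $q\in\mathcal K$. Then there is $\bar\Delta>0$ such that, for all $\Delta\in(0,\bar\Delta]$ and all $q_0\in\mathcal K$, every subproblem is feasible, the iterates are bounded, every limit point is a KKT point, and (14) holds. If some limit point is an isolated KKT point, the sequence converges to it.*

*(b) Let $q^*$ be a KKT point satisfying LICQ and SSOSC. Then the conclusions of Theorem 6 hold, with (3) at $q^*$ in place of (17).*

*(c) Suppose that such a point $q^*$ is the only KKT point in $\mathcal K$. Then there are $\bar\Delta,C>0$ such that, for all $\Delta\in(0,\bar\Delta]$ and all $q_0\in\mathcal K$, every subproblem is feasible and $\|q_s-q^*\|\le C\Delta$ for $s\ge C/\Delta$. If (3) also holds at $q^*$, then $\|q_s-q^*\|\le\varepsilon$ for $0<\varepsilon\le1/2$ and $s\ge C(1/\Delta+\log(1/\varepsilon))$.*

*Remark 8.* The hypotheses of [1, Theorem 4] imply LICQ and SSOSC. Section IV-A shows that the accuracy $O(\Delta)$ in (b) and (c) cannot be improved without (3). Neither term of the iteration bound can be removed. Each step moves the input by at most $\Delta$, and for $0<a<1/2$ the same example converges linearly with factor $2a$.

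*Proof.* Regard the problem as having one stage, whose state and input are the entire sequences $x$ and $u$, and whose dynamics are $x=G(u)$. Algorithm 1 is unchanged, and $|\cdot|_\circ$ can be any norm. The conditions of Section II-A are also unchanged, because they can be expressed through the reduced problem in $u$. The two residuals are equivalent on compact sets after the equality multipliers are transformed by $F_x^\top$.

Now $T=1$ and $F_x=I$. Assumption 1 therefore holds on any given compact set for large $M$, with $\omega$ supplied by uniform continuity. Let $\Omega$ be $\Omega_M$, or its component containing $\mathcal K$ when $\mathcal K$ is a component. These compact sets decrease to $\mathcal K$ as $M\to\infty$. For components, this uses that a nested intersection of compact connected sets is connected.

At a point of $\mathcal K$, scale an MFCQ direction to have norm less than one. Keep its input part fixed and recompute its state part at nearby trajectories. The strict inequalities persist, so a finite cover gives Assumption 2 for some $M_0$, and hence for all larger $M$.

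Multiplying $\nabla\mathcal L$ by the direction in Assumption 2 gives $\sum_{i\in\mathcal I}\lambda_i\le C_0(1+R)$, where $R=R^1(q,\lambda)$. The state rows of $\nabla\mathcal L$ then bound $\lambda_{\mathcal E}$. After enlarging $C_0$,

$$|\lambda|\le C_0\big(1+R(q,\lambda)\big)\qquad\text{for }q\in\Omega,\tag{30}$$

with $C_0$ independent of $M\ge M_0$.

(a) Suppose that Assumption 3 fails for every large integer $M$, at $(q_M,\lambda_M,v_M)$ with $|v_M|=1$. By (30), the left side of (13) is at most a fixed multiple of $1+R(q_M,\lambda_M)$. The last term of (13) then forces $R(q_M,\lambda_M)\to0$, so the multipliers are bounded. The middle term forces $\sum_{i\in\mathcal I}\lambda_{M,i}(A_i(q_M)v_M)^2\to0$.

A subsequence thus converges to a KKT pair with $q\in\mathcal K$ and a unit vector $v\in\mathcal T$ satisfying $v^\top Ev\ge v^\top Pv$. This contradicts (3). Assumptions 1–3 therefore hold for some $M$, and Theorem 4 applies.

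(b) For large $M$, the set $\mathcal A$ is the active set, so LICQ gives the last part of Assumption 4. Finsler's lemma states that if a symmetric matrix $S$ is positive definite on $\ker B$, then $S+MB^\top B\succeq I/M$ for all large $M$. With $B=\Lambda^{1/2}A_*$, it turns SSOSC into (16) and (3) into (17).

(c) Take $r$ from (b). For large $M$, we have $R(q,\lambda)\ge1/M$ for all multipliers and all $q\in\Omega$ with $\|u-u^*\|\ge r$. Otherwise (30) and compactness would produce a second KKT point in $\mathcal K$.

As long as $q_s\in\Omega$, $V_s\le\ell$ and $\|u_s-u^*\|>r$, Lemma 2 gives $q_{s+1}\in\Omega$ and $|\nu_s|\ge1/M-C\Delta$. By (8) and (12), for small $\Delta$,

$$V_{s+1}\le V_s-\Delta|\nu_s|/M+C\Delta^2\le V_s-\Delta/(2M^2).$$

Since $V_0\le\ell$ and $V_s\ge-C\Delta$, some iterate with $s\le C/\Delta$ satisfies $\|u_s-u^*\|\le r$. Its subproblem is feasible by Lemma 2, and (b) applies from that iterate onward. □

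## VI. Conclusion

Under MFCQ and a curvature condition at KKT points, SQP-TS with a small fixed radius has only KKT limit points from every start in a feasible sublevel set, also with nonlinear inequality constraints. At an isolated regular minimizer, the same condition improves accuracy $O(\Delta)$ to convergence in $O(1/\Delta+\log(1/\varepsilon))$ iterations. For exponentially stable linearized dynamics and uniform assumptions, the admissible radius and the local iteration bound are independent of the horizon.

The limit in Theorem 4 need not be a minimizer, and the case of equality in (3) is not decided here. Starting points whose first subproblem is infeasible require a relaxation such as that of [1, Section IV-C], which we have not analyzed.
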